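# Group DRO on a Model's Own Difficulty Bins Has No Objective and Can Unlearn Every Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware post-training sorts prompts into bins by the model's current pass@k and reweights the bins by Group Distributionally Robust Optimization (GDRO). Its existing analysis holds the bins fixed. We ask what is optimized when they move with the model.

We first classify finite-memory curricula driven by any-of-$k$ outcomes, for $k\ge2$ and at least three prompts. Either each prompt's mean weight depends only on its own pass rate, up to a common factor, or there is a policy class on which training makes **every** prompt worse. For Prompt-GDRO, on a large enough prompt set, **every learning curve is possible**, already with a one-parameter softmax policy. The failure persists with affine losses and exact bins: with ten bins, training can take every prompt from about 90% accuracy to about 10% or less. Finally, we identify the statistics that a bin rule must use to have an objective, and give a corrected normalization.

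## 1 Introduction

Group Relative Policy Optimization (GRPO; Shao et al., 2024) samples prompts uniformly. Panaganti et al. (2026) instead place prompts in bins with an online pass@k classifier and let two adversaries act on the bins. Prompt-GDRO reweights them, and Rollout-GDRO divides a rollout budget among them. With the bins held fixed, they show that the softmax adversary produces gradient descent on a smoothed worst-bin loss.

The bins are not fixed, however. A prompt that improves leaves its bin, which changes the weights of the prompts that stay. Each step therefore descends a different function. **Is there a single function that the whole run descends?** At the least, can training with positive weights be trusted not to make every prompt worse?

When each weight depends only on the prompt's own pass rate, the answer is yes (Davis and Recht, 2025; Okonkwo et al., 2026; Zhang, 2026). We prove a converse, and determine what can happen outside that class.

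Our contributions are:

1. **A classification of pass@k curricula.** A finite-memory controller driven by any-of-$k$ outcomes has an objective exactly when its mean weights are separable across prompts. Every other such controller can harm all prompts at once (Theorem 4.1).
2. **Arbitrary learning curves.** Prompt-GDRO can follow any prescribed curve of per-prompt accuracies, and stay at its end (Theorem 4.3).
3. **The bin rules that have an objective.** They are the gradients of functions of the *layer losses* defined in Section 3.2 (Theorem 4.5).
4. **Failure under convexity.** Affine losses already permit a collapse of all accuracies, for every adversary with an exploration floor (Theorem 4.6). With convex losses, every share-dependent rule can approximate any autonomous scalar differential equation of any order (Theorem 4.7).

## 2 Preliminaries

### 2.1 GRPO with binary rewards

There are $N$ prompts, with masses $\mu_i>0$ summing to one. Let $\ell_i(\theta)\in(0,1)$ be the probability that the policy $\pi_\theta$ fails prompt $i$. We consider on-policy updates without a KL penalty or length normalization.

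Suppose that $c$ of $n\ge2$ rollouts succeed, and put $\sigma_c^2=c(n-c)/n^2$. GRPO centers the rewards and divides them by $\sigma_c+\varepsilon_0$. The mean of $\nabla\log\pi_\theta$ is $-\nabla\ell_i/(1-\ell_i)$ given success and $\nabla\ell_i/\ell_i$ given failure. Conditioning on $c$, as in Davis and Recht (2025), gives the expected update $-\phi(\ell_i)\nabla\ell_i$, where

$$
\phi(s)=\sum_{c=1}^{n-1}\binom nc\frac{\sigma_c^2}{\sigma_c+\varepsilon_0}(1-s)^{c-1}s^{n-c-1}.
$$

We use only that $\phi$ is a polynomial of degree at most $n-2$ that is positive on $[0,1]$. Without the division, $\phi\equiv1-1/n$.

### 2.2 Objectives, safety and learning curves

A *rule* is a smooth map $w:(0,1)^N\to(0,\infty)^N$. It trains by the flow

$$
\dot\theta=-\sum_{i=1}^N w_i(\ell(\theta))\,\nabla\ell_i(\theta).\tag{1}
$$

The rule *has an objective* if $w=\lambda\nabla\Phi$ for smooth functions $\Phi$ and $\lambda>0$ of $\ell$. It is *safe* if no trajectory of any smooth policy class has $\ell_i(\theta_T)>\ell_i(\theta_0)$ for all $i$. A rule with an objective is safe, because $\Phi$ is strictly increasing in each loss and nonincreasing along (1).

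Our nonconvex examples use a *coin policy*. It has one parameter $\theta\in\mathbb R$ and emits $M$ independent bits, each equal to one with probability $u=1/(1+e^{-\theta})$. Each prompt has a fixed set of correct strings.

A continuous curve $c:[0,1]\to[0,1]^N$ is *attainable* if, for every $\varepsilon>0$, some coin-policy instance has a trajectory with

$$
\|\ell(\theta_t)-c(\varsigma(t))\|_\infty\le\varepsilon\quad\text{for all }t\ge0,
$$

where $\varsigma:[0,\infty)\to[0,1)$ is an increasing bijection.

## 3 Method: Letting the Bins Move

### 3.1 Pass@k controllers

The classifier of Panaganti et al. records whether any of $k$ rollouts is correct. This indicator is zero with probability $y_i=\ell_i^k$.

A *pass@k controller* is a randomized finite-state machine. In each step it first outputs a nonnegative weight for each prompt's GRPO update. It then reads fresh independent indicators and changes state. This allows sliding windows, hysteresis, ranks, random minibatches and finite-precision moving averages of the indicators.

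We assume that for each $y\in(0,1)^N$ the machine has a unique stationary law, under which prompt $i$ has mean weight $R_i(y)>0$. By the Markov chain tree theorem, $R_i$ is a rational function that is continuous wherever the stationary law is unique. The controller's rule is

$$
w_i(\ell)=\phi(\ell_i)\,R_i(\ell_1^k,\dots,\ell_N^k).\tag{2}
$$

### 3.2 Bin rules

Suppose that a prompt of loss $s$ lies in bin $b$ with stationary probability $K_b(s)>0$, where $b=1,\dots,B$ and $B\ge2$. We assume that the $K_b$ are linearly independent rational functions of $s^k$. For the sliding-window classifier of length $H$ this holds, since

$$
K_b(s)=\sum_{j\in J_b}\binom Hj s^{kj}(1-s^k)^{H-j}
$$

for a partition $J_1,\dots,J_B$ of $\{0,\dots,H\}$.

The *share*, *mean loss* and *layer loss* of bin $b$ are

$$
m_b=\sum_i\mu_iK_b(\ell_i),\qquad
L_b=\frac1{m_b}\sum_i\mu_i\ell_iK_b(\ell_i),\qquad
A_b=\sum_i\mu_i\int_0^{\ell_i}\phi(s)K_b(s)\,ds.
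$$

A *bin rule* multiplies the advantages in bin $b$ by a smooth function $\omega_b(\ell)>0$. Thus

$$
w_i=\mu_i\phi(\ell_i)\sum_b\omega_bK_b(\ell_i),
\qquad
\sum_iw_i\,d\ell_i=\sum_b\omega_b\,dA_b.\tag{3}
$$

We study four rules from Panaganti et al. Bins are scored by $L_b$, moving averages are at equilibrium, and clipping is inactive. Let $\eta>0$, $\gamma\in[0,1]$ and $q=(1-\gamma)\operatorname{softmax}(\eta L)+\gamma/B$.

| Rule | Multiplier $\omega_b$ | Meaning |
|---|---|---|
| P1 | $q_b/m_b$ | Prompt-GDRO as analyzed: bin $b$ has total weight $q_b$ |
| P2 | $e^{\eta L_b}$ | Prompt-GDRO as advantage scaling |
| P3 | $e^{\eta L_b/m_b}$ | The same, with share normalization |
| R | $1-1/n_b$ | Square-root allocation, $n_b=\bar n\sqrt{v_b}/\sum_jm_j\sqrt{v_j}$ |

Rule R is the continuous relaxation of Rollout-GDRO with centered, unstandardized advantages, so we take $\phi\equiv1$ for it. Its variance proxies $v_b>0$ are fixed and not all equal. We require $\max_b v_b<\bar n^2\min_b v_b$, so that $n_b>1$.

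### 3.3 Exact bins

For the convex results we remove classifier noise and take $\phi\equiv1$. Put $h=1/B$. Bin $b$ holds the losses in $[(b-1)h,bh)$, with the last bin closed. Then

$$
A_b=m_b\big(L_b-(b-1)h\big)+h\sum_{c>b}m_c.\tag{4}
$$

When all bins are occupied, $(m,L)$ and $(m,A)$ determine each other.

## 4 Analysis

### 4.1 Motivation: learning one by one, forgetting together

Consider P1 with exact bins and fixed $q$. Moving $J$ prompts together up through an empty bin has weighted cost $q_bh$. Moving them back down one at a time has weighted gain $Jq_bh$. The rule counts this round trip as progress, although nothing has changed. Our constructions use apparent gains of this kind to pay for real losses.

### 4.2 Which pass@k curricula have an objective?

**Theorem 4.1 (Classification).** Let $N\ge3$ and $k\ge2$. For any pass@k controller, the following are equivalent:

1. Its rule is safe.
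2. Its rule has an objective.
3. $R_i(y)=\lambda(y)f_i(y_i)$ for positive smooth functions $\lambda,f_1,\dots,f_N$.

If these conditions fail, there is a proper algebraic subset of $(0,1)^N$ such that every curve in its complement is attainable.

*Proof.* Appendix A.2.

**A simple test.** Let prompt 1 always fail and prompt 2 always succeed. Switch prompt 3 from always succeeding to always failing. Suppose that the stationary law is unique and the weights are positive in both cases. If $R_1/R_2$ changes, then condition 3 fails by continuity, and the controller is unsafe.

Dividing by the realized bin share causes exactly this change. For three equally weighted prompts under P1, with bins and scores computed from a window of indicators, the ratio changes by a factor of four.

**Remark 4.2 ($k\ge2$ is necessary).** The polynomial $\Gamma(s)=\int_0^s\phi$ has nonnegative Bernstein coefficients. When $k=1$, a window of $n-1$ outcomes therefore gives a nonnegative unbiased estimate $\hat\Gamma_j$ of $\Gamma(\ell_j)$. The weights $1+\prod_{j\ne i}\hat\Gamma_j$ violate condition 3, yet have the objective $\sum_j\Gamma(\ell_j)+\prod_j\Gamma(\ell_j)$.

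> **Key Finding 1.** A finite-memory curriculum that sees only any-of-$k$ outcomes cannot both adapt the relative mean weight of two prompts to the rest of the dataset and have an objective.

### 4.3 The two adversaries: every learning curve is possible

The exceptional set in Theorem 4.1 could in principle confine training. For the four rules above, nothing does.

**Theorem 4.3 (Arbitrary learning curves).** Let $2\le n\le k$. There is an $N_0$, depending only on $n$ and the classifier, such that for $N\ge N_0$ every continuous curve in $[0,1]^N$ is attainable under each of P1, P2, P3 and R. For the sliding-window classifier, $N_0=kH+n$ suffices.

*Proof.* Appendix A.3.

The hypothesis covers the values $n=4$ and $k=8$ used by Panaganti et al. Since any two loss vectors are joined by an attainable curve, no nonconstant continuous function of the losses is nonincreasing for all policy classes. The conclusion also survives sampling.

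**Corollary 4.4 (Sampled training).** Take P1 or P2 with the sliding-window classifier, $2\le n\le k$ and $N\ge kH+n$. Let each batch contain $J$ copies of each prompt, each with its own window. Use the realized shares, and estimate the bin losses from one extra rollout per copy. For every $\varepsilon>0$ there are a coin-policy instance and a value of $J$ such that, for every sufficiently small step size, with probability at least $1-\varepsilon$, training takes every prompt from accuracy at least $1-\varepsilon$ to accuracy at most $\varepsilon$.

*Proof.* Appendix A.4.

### 4.4 The safe bin rules

**Theorem 4.5 (Layer losses).** Under the hypotheses of Theorem 4.3, consider any bin rule.

1. If $\omega=\lambda\nabla\Psi(A)$ with $\lambda>0$, then $\Psi(A)$ is an objective and the rule is safe.
2. Conversely, a safe rule has this form near every point outside a finite union of subspaces of codimension at least two.
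3. A rule that is a smooth function of the shares alone is safe if and only if all ratios $\omega_b/\omega_c$ are constant.

*Proof.* Appendix A.3.

**A corrected normalization.** Fix positive priorities $\bar q_b$ and a floor $\delta>0$. The rule

$$
\omega_b=\frac{\bar q_b}{A_b+\delta}
\qquad\text{has the objective}\qquad
\sum_b\bar q_b\log(A_b+\delta).
$$

With exact bins, (4) places $A_b/h$ between $\sum_{c>b}m_c$ and $\sum_{c\ge b}m_c$. The correction thus divides by the share of prompts that are *at least this hard*, in place of the bin's own share. Rare hard bins still receive large multipliers. Computing $A_b$ uses success counts, which is consistent with Theorem 4.1.

### 4.5 The convex regime

Panaganti et al. prove their no-regret theorem for bounded convex losses and projected gradient descent. With exact moving bins, that learner is

$$
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\tau\sum_iW_{t,i}\nabla\ell_i(\theta_t)\Big),
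\qquad
W_{t,i}=\frac{q_t(b)\,\mu_i}{m_b}\ \text{ for $i$ in bin $b$}.\tag{5}
$$

Here $q_t$ is a distribution on the occupied bins. An adversary has *floor* $q_0$ if it gives every occupied bin probability at least $q_0$. It may otherwise depend on the history in any way.

**Theorem 4.6 (Collapse with affine losses).** Fix $B\ge3$, $q_0\in(0,1/B]$ and $\varepsilon>0$. There are a polytope $\Theta$, finitely many prompts with affine losses $\Theta\to[0,1]$, a point $\theta_0$ and a number $\tau_0>0$ with the following property. For every step size $\tau\le\tau_0$ and every adversary with floor $q_0$, there is a time $T$ with

$$
\max_i\ell_i(\theta_0)\le\frac1B+\varepsilon,\qquad
\min_i\ell_i(\theta_T)\ge1-\frac1B-\varepsilon,\qquad
\sum_i\mu_i\ell_i(\theta_T)\ge1-\varepsilon.
$$

The largest loss strictly increases at every step before $T$.

*Proof.* Appendix B.1.

With fixed groups and the softmax adversary, small steps cannot increase the log-sum-exp objective, so they cannot raise all losses.

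The next result gives persistent nonconvergence and needs only a local hypothesis. A rule $\omega(m,A)$ is *share-dependent* if there is a point, with all bins occupied and all means interior to their bins, such that:

- the rule is smooth and positive near that point;
- some ratio $\omega_c/\omega_b$ has nonzero derivative there in $m$, with $A$ held fixed.

**Theorem 4.7 (Arbitrary scalar dynamics).** Take a share-dependent rule with exact bins. Let $f:\mathbb R^d\to\mathbb R$ be smooth, $\mathcal K\subset\mathbb R^d$ compact, and $\varepsilon>0$. There is a population of prompts with smooth convex losses on a cube in $\mathbb R^d$, taking values in $[0,1]$, with the following property. After a linear change of coordinates and a positive change of speed, its training field is within $\varepsilon$ in $C^1(\mathcal K)$ of the field of

$$
Y^{(d)}=f\big(Y,Y',\dots,Y^{(d-1)}\big).
$$

In particular, training can have an attracting limit cycle when $d=2$. Rules P1, P2, P3 and R are all share-dependent.

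*Proof.* Appendix B.2.

**Remark 4.8 (What survives).** Time averages remain controlled. Suppose that the losses are convex and $G$-Lipschitz, that $\Theta$ has diameter $D$, and that $\sum_bq_t(b)L_b\ge\max_bL_b-\Delta$ at every step. Projected gradient descent has regret at most $D^2/(2\tau)+\tau G^2T/2$ (Zinkevich, 2003). Apply this to the functions $\sum_iW_{t,i}\ell_i$. Each is at most $\max_i\ell_i$ everywhere, and at least $\max_i\ell_i-h-\Delta$ at $\theta_t$. Hence

$$
\frac1T\sum_{t<T}\max_i\ell_i(\theta_t)
\le\min_\theta\max_i\ell_i(\theta)+\frac1B+\Delta+\frac{D^2}{2\tau T}+\frac{\tau G^2}2.
$$

> **Key Finding 2.** With moving bins, convexity controls the time average of the worst loss. It rules out neither cycles nor a checkpoint that is worse on every prompt.

## 5 Additional Related Work

### 5.1 Implicit objectives in reasoning post-training

Davis and Recht (2025) identify the objectives of common advantage rules. Okonkwo et al. (2026, Corollary 1) extend this to samplers that depend on a prompt's own pass rate. Zhang (2026) treats stopping and refill, and shows that refill changes the update only by a common factor. These results concern weights of the separable form in condition 3. Theorem 4.1 shows that this form is necessary for pass@k controllers.

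Panaganti et al. (2026) and Sun et al. (2026) couple prompts through the difficulty distribution, and derive objectives with the bins or the reference distribution frozen. Sun et al. observe that their utility becomes constant if the reference is the current distribution. Our results do not contradict these frozen analyses. They concern the full trajectory.

Barakat et al. (2026) show that optimizing pass@k can lower pass@1. That is a trade between prompts, whereas here every prompt loses.

### 5.2 Learning without a potential

Nota and Thomas (2020) show that a common discounted policy update is not a gradient. Nonconvergence and complex dynamics are known in multi-player learning (Letcher, 2021; Andrade et al., 2021). Our setting has one learner, which gives every loss a positive weight.

### 5.3 Integrability

The link between nonintegrable one-forms and reachability goes back to Carathéodory (1909). It also underlies cycles in consumer theory (Hurwicz and Richter, 1979) and voting (Schofield, 1978). Lemma A.1 is a version of this classical principle.

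The last step of Theorem 4.1 is a standard separability argument (Leontief, 1947). Rounded Bernstein polynomials are due to Kantorovich. Fiedler and Poláčik (1990) obtain complicated dynamics from a gradient system with one nonlocal feedback term, an idea that we use in Theorem 4.7.

The new ingredients are the root-of-unity obstruction for pass@k, the independence of shares and layer losses, and the convex constructions with moving bins.

## 6 Limitations and Future Work

**Worst-case instances.** We report no experiments, and do not claim that language-model training encounters these instances. The coin policies may need long responses. Theorem 4.6 uses exponentially separated masses and gradient scales, and the loss oscillations in Theorem 4.7 may be small. Sharp bounds for well-conditioned policies remain open.

**Idealizations.** The implementation of Panaganti et al. scores bins by the clipped surrogate, caps the multipliers, and uses AdamW with a KL penalty. We score bins by failure probability and use plain gradient steps. For Rollout-GDRO we treat only the relaxation R.

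**Local necessity.** Part 2 of Theorem 4.5 produces local objectives. We do not prove that they always join into a global one.

## 7 Conclusion

When a model defines its own difficulty groups, the objective of each step need not extend to the run. For pass@k controllers an objective exists exactly in the separable case, and Prompt-GDRO can follow any learning curve. A bin rule can adapt to the difficulty distribution and keep an objective if its multipliers are the gradient of a function of the layer losses.

## References

- Andrade, Frongillo and Piliouras (2021). Learning in matrix games can be arbitrarily complex. *COLT*.
- Barakat, Chakraborty, Pahwa and Bedi (2026). Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189.
- Benveniste, Métivier and Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Carathéodory (1909). Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.* 67.
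- Davis and Recht (2025). What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.
- Fiedler and Poláčik (1990). Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proc. Roy. Soc. Edinburgh A* 115.
- Hurwicz and Richter (1979). Ville axioms and consumer theory. *Econometrica* 47.
- Leontief (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.
- Letcher (2021). On the impossibility of global convergence in multi-loss optimization. *ICLR*.
- Montgomery (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS.
- Nota and Thomas (2020). Is the policy gradient a gradient? *AAMAS*.
- Okonkwo et al. (2026). Prompts live on an arc: Gaussian curricula in Fisher–Rao coordinates for rollout-efficient GRPO. arXiv:2609.38018.
- Panaganti, Liang, Yu, Mi and Yu (2026). Group distributionally robust optimization-driven reinforcement learning for LLM reasoning. arXiv:2601.19280.
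- Schofield (1978). Instability of simple dynamic games. *Rev. Econ. Stud.* 45.
- Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Sun, Zhao, Xin, Long and Su (2026). CurveRL: Principled distribution-aware context reweighting for LLM reasoning. arXiv:2605.24331.
- Zhang (2026). Which way does the bias go? The implied objectives of reward-dependent sampling in RLVR. arXiv:2612.14065.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Objectives and Learning Curves

Throughout, $\alpha=\sum_iw_i\,d\ell_i$. We use two classical theorems about a nowhere vanishing smooth one-form.

- **Frobenius.** If $\alpha\wedge d\alpha\equiv0$, then locally $\alpha=\lambda\,dF$ with $\lambda>0$.
- **Chow–Rashevskii** (Montgomery, 2002, Chapter 2). Suppose that the vector fields in $\ker\alpha$ and their iterated brackets span every tangent space of a connected open set. Then any two of its points are joined within it by a piecewise smooth curve tangent to $\ker\alpha$.

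### A.1 From nonintegrability to training trajectories

**Lemma A.1.** Suppose that $\alpha\wedge d\alpha$ is nowhere zero on an open set $U\subset(0,1)^N$. Then every continuous curve in $U$ is a uniform limit of $C^1$ curves $c$ with $w(c)\cdot c'<0$ everywhere.

*Proof.* At each point of $U$, the form $d\alpha$ is nonzero on $\ker\alpha$. For fields $X,Y$ in $\ker\alpha$ we have $\alpha([X,Y])=-d\alpha(X,Y)$, so Chow–Rashevskii applies in every ball in $U$.

Cut the given curve into pieces that lie in small balls, and join their endpoints within those balls. After slowing to rest at the corners, we obtain a uniformly close $C^1$ curve $p$ with $w(p)\cdot p'=0$.

Put $c(s)=p(s)-\delta e^{\Lambda s}\mathbf1$. On a compact neighborhood of $p$, the map $w$ is Lipschitz and $w\cdot\mathbf1\ge c_0>0$. While $c$ stays in that neighborhood,

$$
w(c)\cdot c'=(w(c)-w(p))\cdot p'-\delta\Lambda e^{\Lambda s}\,w(c)\cdot\mathbf1
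\le\delta e^{\Lambda s}(C-\Lambda c_0),
$$

with $C$ independent of $\delta$ and $\Lambda$. Choose $\Lambda>C/c_0$, and then $\delta$ small. ∎

**Lemma A.2.** Every $C^1$ curve $c$ in $(0,1)^N$ with $w(c)\cdot c'<0$ everywhere is attainable.

*Proof.* Let $g(u)=c(4u(1-u))$. Then $w(g)\cdot g'$ is negative for $u<1/2$ and positive for $u>1/2$. Fix a small $\delta>0$.

Among the strings with $j$ ones, declare exactly $\lfloor\binom Mj g_i(j/M)\rfloor$ to be wrong for prompt $i$. Then

$$
\ell_i(u)=\sum_{j=0}^M\Big\lfloor\binom Mjg_i(j/M)\Big\rfloor u^j(1-u)^{M-j}.
$$

This differs from the Bernstein polynomial of $g_i$ by $O(M^2(1-\delta)^M/\delta)$ in $C^1[\delta,1-\delta]$. Bernstein polynomials of a $C^1$ function converge in $C^1$, so $\ell\to g$ in that norm as $M\to\infty$.

In the coordinate $u$, the flow (1) is

$$
\dot u=-u^2(1-u)^2\,w(\ell(u))\cdot\ell'(u).
$$

For large $M$ we therefore have

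$$
\dot u>0\ \text{ on }[\delta,\tfrac12-\delta],\qquad
\dot u<0\ \text{ at }\tfrac12+\delta.\tag{6}
$$

Started at $\delta$, the solution increases strictly to a limit $u^*$ within $\delta$ of $1/2$. Let $a$ be the increasing affine map from $[\delta,u^*]$ onto $[0,1/2]$, and put $\varsigma(t)=4a(u_t)(1-a(u_t))$. Since $|a(u)-u|\le\delta$, uniform continuity of $g$ gives the claim. ∎

Attainability is preserved under uniform limits. Hence every curve in an open set on which $\alpha\wedge d\alpha\ne0$ is attainable. Applying this to a short segment in the direction $\mathbf1$ shows that

$$
\text{every safe rule satisfies }\ \alpha\wedge d\alpha\equiv0.\tag{7}
$$

### A.2 Proof of Theorem 4.1

Condition 3 gives the objective $\sum_i\int_{1/2}^{\ell_i}\phi(s)f_i(s^k)\,ds$, and a rule with an objective is safe. By (7), it remains to derive condition 3 from $\alpha\wedge d\alpha\equiv0$.

**Step 1: the Frobenius coefficient.** Label any three distinct prompts $1,2,3$. The corresponding coefficient of $\alpha\wedge d\alpha$ is

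$$
w_1(\partial_2w_3-\partial_3w_2)+w_2(\partial_3w_1-\partial_1w_3)+w_3(\partial_1w_2-\partial_2w_1).
$$

By (2), it equals

$$
k\,\phi(\ell_1)\phi(\ell_2)\phi(\ell_3)\sum_{j=1}^3\chi(\ell_j)\,C_j(y),
\qquad\chi(s)=\frac{s^{k-1}}{\phi(s)}.\tag{8}
$$

Here $C_1=R_3\,\partial_{y_1}R_2-R_2\,\partial_{y_1}R_3$, and $C_2,C_3$ are its cyclic shifts.

**Step 2: a root of unity.** Suppose that the sum in (8) vanishes on the cube. It is a rational function of $\ell$, so it vanishes identically over $\mathbb C$.

Let $\zeta=e^{2\pi\mathrm i/k}$. Replacing $\ell_1$ by $\zeta\ell_1$ leaves $y$ unchanged. Subtracting the two identities gives

$$
\big(\chi(\zeta\ell_1)-\chi(\ell_1)\big)\,C_1(y)\equiv0.
$$

At zero, the first factor has leading term $(\zeta^{k-1}-1)\ell_1^{k-1}/\phi(0)$. This is nonzero because $k\ge2$. Hence $C_1\equiv0$, which says that $R_2/R_3$ does not depend on $y_1$.

**Step 3: separability.** Put $r_i=\log R_i$. By Step 2, $r_i-r_j$ depends only on $(y_i,y_j)$. It follows that $g_i=\partial_{y_i}(r_i-r_j)$ is the same for every $j\ne i$. There are at least two choices of $j$, so $g_i$ depends only on $y_i$.

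Let $F_i'=g_i$. Then $r_i-r_j-F_i(y_i)+F_j(y_j)$ has zero gradient. The functions $r_i-F_i(y_i)$ thus differ by constants, which is condition 3.

Finally, if condition 3 fails, some coefficient (8) is a nonzero rational function. Appendix A.1 applies on the complement of its zero set. ∎

### A.3 Proofs of Theorems 4.3 and 4.5

Write $S_b=m_bL_b$. The next lemma says that the shares can move while all $A_b$ and $S_b$ stay fixed to first order.

**Lemma A.3.** Let $2\le n\le k$ and $N\ge N_0$. Outside a finite union of subspaces of codimension at least two:

1. The forms $dA_1,\dots,dA_B$ are linearly independent.
2. For every $\xi\in\mathbb R^B$ with zero sum, some $v\in\mathbb R^N$ has $dA(v)=dS(v)=0$ and $dm(v)=\xi$.

*Proof.* Define

$$
\mathcal V=\operatorname{span}_b\{\phi K_b,\ (sK_b)'\},\qquad
\mathcal W=\operatorname{span}_b\{K_b'\}.
$$

The rational functions split as $\mathbb R(s)=\bigoplus_{r=0}^{k-1}s^r\,\mathbb R(s^k)$. Both $K_b$ and $(sK_b)'$ lie in $\mathbb R(s^k)$, and $\deg\phi\le k-2$. So $\mathcal V$ lies in the summands with $r\le k-2$. The space $\mathcal W$ lies in the summand with $r=k-1$. Hence $\mathcal V\cap\mathcal W=0$.

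Clearing a common denominator shows that every nonzero element of $\mathcal V\oplus\mathcal W$ has at most $Z$ zeros in $(0,1)$, for some finite $Z$. For the sliding window, $Z=kH+n-2$ works.

Put $N_0=Z+2$, and exclude the vectors $\ell$ with at most $Z$ distinct coordinates. They lie in finitely many subspaces of dimension at most $N-2$. At every other $\ell$, the map $f\mapsto(\mu_if(\ell_i))_i$ is injective on $\mathcal V\oplus\mathcal W$. This proves part 1, since the functions $\phi K_b$ are independent.

By injectivity, every linear functional on $\mathcal V\oplus\mathcal W$ has the form $f\mapsto\sum_i\mu_iv_if(\ell_i)$. Since the $K_b$ are independent and sum to one, the only linear relation among their derivatives is $\sum_bK_b'=0$. There is therefore a functional that vanishes on $\mathcal V$ and sends each $K_b'$ to $\xi_b$. Its vector $v$ proves part 2. ∎

Let $U$ be the set of points not excluded. Take $v$ as in the lemma and write $\dot\omega=d\omega(v)$. By (3), $\alpha(v)=0$, and contraction with $v$ gives

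$$
\iota_v(\alpha\wedge d\alpha)=-\Big(\sum_b\omega_b\,dA_b\Big)\wedge\Big(\sum_b\dot\omega_b\,dA_b\Big).\tag{9}
$$

This is nonzero unless $\dot\omega$ is proportional to $\omega$.

**Proof of Theorem 4.3.** Take $\xi=e_b-e_c$ with $b\ne c$. Since $S$ is fixed, $\dot L_b<0<\dot L_c$, and the other means do not move. Consequently $\dot q_b\le0\le\dot q_c$. For each of P1, P2 and P3 we obtain $\dot\omega_b<0<\dot\omega_c$.

For R, choose $b,c$ with different variance proxies. Write $\omega=\mathbf1-\rho x$, where $x_j=1/(\bar n\sqrt{v_j})$ and $\rho=\sum_jm_j\sqrt{v_j}$. Then $\dot\omega=-\dot\rho x$ with $\dot\rho\ne0$. This is not proportional to $\omega$, because $x$ is not proportional to $\mathbf1$.

By (9), $\alpha\wedge d\alpha\ne0$ throughout $U$ in all four cases. So every curve in $U$ is attainable. The excluded subspaces have codimension at least two, so every curve in $[0,1]^N$ is a uniform limit of polygonal curves in $U$. ∎

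**Proof of Theorem 4.5.** Part 1 follows from (3).

For part 2, (7) and the Frobenius theorem give $\alpha=\lambda\,dF$ locally. Near a point of $U$, extend $A_1,\dots,A_B$ to a coordinate system. Since $dF=\sum_b(\omega_b/\lambda)\,dA_b$, we have $F=\Psi(A)$ and $\omega=\lambda\nabla\Psi(A)$.

For part 3, constant ratios give a linear $\Psi$. Conversely, let $\omega(m)$ be safe. By (7) and (9), at points of $U$ its derivative in every zero-sum direction is proportional to $\omega$. Every ratio thus has zero differential on the dense set $U$, and hence on the whole cube. ∎

### A.4 Proof of Corollary 4.4

We use the standard Poisson-equation argument (Benveniste et al., 1990).

**Lemma A.4.** Let $\theta_{t+1}=\theta_t+\tau G_{t+1}$ with $G_{t+1}$ uniformly bounded. Given the past, suppose that $G_{t+1}$ has mean $f_{\theta_t}(s_t)$, and that the finite-valued state $s_{t+1}$ has law $P_{\theta_t}(s_t,\cdot)$. Suppose that $f$ and $P$ are smooth in $\theta$, and that $P_\theta$ has a unique stationary law $\nu_\theta$. As $\tau\to0$, the process $\theta_{\lfloor t/\tau\rfloor}$ converges in probability, uniformly on bounded time intervals, to the solution of $\dot\theta=\nu_\theta f_\theta$.

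*Proof.* The function $g_\theta=(I-P_\theta+\mathbf1\nu_\theta)^{-1}(f_\theta-\mathbf1\nu_\theta f_\theta)$ is smooth and satisfies $g_\theta-P_\theta g_\theta=f_\theta-\mathbf1\nu_\theta f_\theta$. Over $O(1/\tau)$ steps, $\theta_t$ stays in a compact set. There, $G_{t+1}-\nu_{\theta_t}f_{\theta_t}$ is the sum of a bounded martingale difference, the telescoping term $g_{\theta_t}(s_t)-g_{\theta_{t+1}}(s_{t+1})$, and a term of size $O(\tau)$.

By Doob's inequality, the largest partial sum, multiplied by $\tau$, is $O(\sqrt\tau)$ in $L^2$. Grönwall's inequality completes the proof. ∎

The lemma transfers the harmful trajectories of Theorem 4.1 directly to sampled training.

For the corollary, take the coin policy constructed for the curve $s\mapsto s\mathbf1$, with a tolerance much smaller than $\varepsilon$. In stationarity the windows are independent, and a copy of prompt $i$ lies in bin $b$ with probability $K_b(\ell_i)$. As $J\to\infty$, the realized shares and bin losses converge in probability to $m$ and $L$, uniformly on compact subsets of $(0,1)^N$.

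The total weight is at most $1$ under P1 and at most $e^\eta$ under P2. The mean weights therefore converge to (3), uniformly on compact sets. For large $J$ the strict signs in (6) persist, so the mean flow reaches $u=1/2-\delta$ in finite time. Lemma A.4 now applies. ∎

## Appendix B: The Convex Regime

### B.1 Proof of Theorem 4.6

We use two heavy prompts and a chain of light prompts, called *drivers*. A driver has little weight while it shares a bin with a heavy prompt. Once it drops into a lower bin, training improves it at the others' expense. In doing so, training pulls down the next driver.

**Step 1: construction.** Set

$$
\rho=\frac{\min(\varepsilon,h)}4,\quad
\beta=h+2\rho,\quad
\kappa=\frac{\rho q_0}4,\quad
d=\Big\lceil\frac2{\kappa\rho}\Big\rceil+1,\quad
\lambda_j=\Big(1+\frac2{\kappa^2}\Big)^j,\quad
\tau_0=\frac\rho{2\lambda_d}.
$$

Then $\rho+\beta<1$ and $\sum_{1\le i<j}\lambda_i\le\kappa^2\lambda_j/2$.

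Write $x_j=\sqrt{\lambda_j}\,\theta_j$ for the rescaled coordinates, $1\le j\le d$. Put $x_0=1$ and

$$
z=\beta+\rho+\kappa\sum_{j=1}^dx_j,\qquad
\Theta=\{x\in[0,1]^d:\ z\le1\}.
$$

The heavy prompts have losses $z$ and $z-\rho$. Driver $j$, for $1\le j\le d$, has

$$
\ell_j=z-\beta x_{j-1}-\rho x_j,\qquad\mu_j=\kappa\,2^{j-d-3}.
$$

The drivers have total mass below $\kappa/4$. The heavy prompts split the rest equally, so each has mass at least $3/8$. On $\Theta$, all losses lie in $[z-\beta-\rho,\,z]\subset[0,1]$. We start at $x_1=\dots=x_d=0$, where $z=h+3\rho$.

**Step 2: the update.** The weights sum to one. Before projection, (5) therefore changes $x_j$ by $\tau\lambda_jF_j$, where

$$
F_j=\rho W_j+\beta W_{j+1}-\kappa,\qquad|F_j|\le1,
$$

with $W_{d+1}=0$.

Call a driver *exposed* if its bin is strictly below the bin of $z-\rho$. The bins of $z-\rho$ and $z$ are equal or adjacent. An unexposed driver thus shares a bin with a heavy prompt, and its weight is at most $(\kappa/8)/(3/8)=\kappa/3$.

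For $j\le d-1$, say that the state is in *phase $j$* if:

- driver $j$ is exposed;
- driver $j+1$ is not exposed;
- $x_i=0$ for all $i>j$.

The initial state is in phase 1, since $\ell_1=\rho<h<z-\rho$ and $\ell_2=z$.

**Step 3: one step of phase $j$.** Suppose that $z<1-\rho$. The drivers after $j+1$ have loss $z$, so they are unexposed. Hence $F_i<0$ for all $i>j$, and clipping to the box keeps those coordinates at zero.

The bin of driver $j$ contains only drivers of index at most $j$. Its mass is below $2\mu_j$, so $W_j\ge q_0/2$ and $F_j\ge\kappa$. The proposed increment $\Delta=\tau\lambda_jF_j$ of $x_j$ satisfies

$$
\tau\lambda_j\kappa\le\Delta\le\rho/2.
$$

Driver $j+1$ is unexposed, so $\beta x_j<h+\rho=\beta-\rho$. Thus $x_j<1-\rho$, and the increment is not clipped.

The earlier coordinates move by at most $\tau\sum_{i<j}\lambda_i\le\kappa\Delta/2$ in total. After clipping to the box, the changes in $z$ and $\ell_j$ therefore satisfy

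$$
\tfrac12\kappa\Delta\le\delta z\le\tfrac32\kappa\Delta\le\rho,
\qquad
\delta\ell_j\le(2\kappa-\rho)\Delta<0.\tag{10}
$$

The clipped point has $z\le1$, so it is the projection onto $\Theta$.

By (10), driver $j$ remains exposed. Either phase $j$ continues, or driver $j+1$ becomes exposed and the phase ends. In the second case, if $j\le d-2$, phase $j+1$ begins with $x_{j+1}=0$.

**Step 4: progress.** While $z<1-\rho$, each phase ends in finitely many steps, because $x_j$ grows by at least $\tau\lambda_j\kappa$ per step. Exposing driver $j+1$ requires $\beta x_j>\rho$, and hence $x_j>\rho$. By (10), each completed phase raises $z$ by more than $\kappa\rho/2$.

Since $(d-1)\kappa\rho/2\ge1$, there is a first time $T$, no later than the end of phase $d-1$, at which $z\ge1-\rho$. At that time every loss is at least $1-h-4\rho$, and the mean loss is at least $(1-\kappa/4)(1-2\rho)\ge1-\varepsilon$. The largest loss is $z$, which strictly increases until $T$ by (10). ∎

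### B.2 Proof of Theorem 4.7

We use one *worker* prompt per bin to supply the gradient. A population of *sensor* prompts near a bin edge controls the shares while contributing almost no gradient.

**Step 1: reduction to one feedback function.** Let $Q=\operatorname{diag}(1,\dots,d)$. The vectors $(-Q)^j\mathbf1$, $0\le j<d$, form a Vandermonde basis. Choose $p$ such that $p^\top(-Q)^j\mathbf1$ is $0$ for $j<d-1$ and $1$ for $j=d-1$.

Define $Y=P\theta$ by $Y_j=p^\top(-Q)^{j-1}\theta$. The map $P$ is invertible, because the matrix $\big(p^\top(-Q)^{i+j}\mathbf1\big)_{0\le i,j<d}$ is antitriangular with unit antidiagonal. Put $u(\theta)=p^\top(-Q)^d\theta-f(P\theta)$. The equation

$$
\dot\theta=-Q\theta-u(\theta)\mathbf1\tag{11}
$$

then becomes $\dot Y=(Y_2,\dots,Y_d,f(Y))$. It suffices to approximate (11) on a cube $[-R,R]^d$ whose interior contains $P^{-1}\mathcal K$.

**Step 2: the required shares.** Let $(m^0,A^0)$ and $r=\omega_c/\omega_b$ witness share dependence. The vectors $e_{j+1}-e_j$ span the zero-sum vectors. So for some $j$, the function

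$$
r_0(t)=r\big(m^0+t(e_{j+1}-e_j),\,A^0\big)
$$

has a smooth inverse near $t=0$. For large $\Lambda$, define

$$
t(\theta)=r_0^{-1}\big(r_0(0)+u(\theta)/\Lambda\big).
$$

This function tends to zero in $C^2$ on the cube as $\Lambda\to\infty$.

Fix a small $\sigma>0$. Reserve mass $\sigma$ from each of bins $j$ and $j+1$ for sensors at their common edge $jh$. Give the remaining mass $\mu_a$ of each bin $a$ to one worker. Choose its base loss $s_a$ so that the bin keeps its prescribed mean. For small $\sigma$, each $s_a$ is interior to its bin.

**Step 3: convex sensors.** Let $\chi(s)=e^{s-R-1}/4$ and

$$
G(\theta)=\frac12+\frac{t(\theta)}\sigma+\frac1d\sum_i\chi(\theta_i).
$$

Fix $\Lambda$ large enough that $G$ is convex and takes values in $(0,1)$ on the cube. Let $V$ be uniform on $[0,1]$. Let $Z$ be a bounded random variable with $\Pr(Z\ge s)=\frac12-\chi(s)$ for $|s|\le R+1$.

With probability $1/2$, a sensor has $\psi=G-V$. For each $i$, with probability $1/(2d)$, it has $\psi=Z-\theta_i$. Every such $\psi$ is smooth and convex, and

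$$
\Pr(\psi(\theta)\ge0)=\frac{G(\theta)}2+\frac1{2d}\sum_i\Big(\frac12-\chi(\theta_i)\Big)=\frac12+\frac{t(\theta)}{2\sigma}.
$$

Give the sensor the loss $jh+\delta^2\psi(\theta)$, with $\delta>0$ small.

**Step 4: the training field.** Give workers $b$ and $c$ the convex losses

$$
s_b+\frac\delta{\mu_b}\Big(\tfrac12\theta^\top Q\theta-\Lambda r_0(0)\,\mathbf1^\top\theta\Big),
\qquad
s_c+\frac\delta{\mu_c}\,\Lambda\,\mathbf1^\top\theta.
$$

The other workers have constant losses. For small $\delta$, the workers stay inside their bins and the sensors stay in bins $j$ and $j+1$. By Step 3, the shares are exactly $m^0+t(\theta)(e_{j+1}-e_j)$.

The gradient $\nabla\psi$ does not depend on $V$ or $Z$, and the crossing probabilities are smooth. The sensors' contributions to the field and to $A-A^0$ are therefore smooth and $O(\delta^2)$ in $C^1$. Including the workers, $A=A^0+O(\delta)$ in $C^1$.

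Dividing the training field by $\delta\omega_b>0$ gives

$$
-Q\theta-\Lambda\big(r(m,A)-r_0(0)\big)\mathbf1+O(\delta)
=-Q\theta-u(\theta)\mathbf1+O(\delta)
$$

in $C^1$. This proves the approximation.

The van der Pol equation $Y''=(1-Y^2)Y'-Y$ has a hyperbolic attracting cycle. Such a cycle persists under $C^1$-small perturbations, which gives the claim for $d=2$.

**Step 5: the four rules.** Move mass at unit rate from bin $j$ to bin $j+1$, with $A$ fixed. By (4),

$$
\dot L_j=-\frac{jh-L_j}{m_j},\qquad
\dot L_{j+1}=-\frac{L_{j+1}-jh}{m_{j+1}},
$$

and the other means do not move.

For P2, choose a point where these two rates differ. For P1 and P3, choose both means close to $jh$. The two rates are then negligible, and the explicit dependence on the shares makes $\omega_{j+1}/\omega_j$ strictly decrease. For R, choose adjacent bins with different variance proxies and repeat the calculation in Appendix A.3. ∎
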